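\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jac}{\mathcal{J}}
\newcommand{\upgrad}{\mathcal{A}_{\mathrm{UPGrad}}}

\title{A Short Proof that Jacobian Descent Converges to the Pareto Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A method that balances several objectives should end up where none of them can be improved for free.
Quinton and Rey proved that Jacobian descent with the UPGrad aggregator does so on smooth convex problems, provided that its weights stay bounded.
We give a self-contained proof of their theorem that takes about a page.
It compares the whole trajectory with a Pareto optimal point dominating a single iterate, and needs no KKT system, averaged regret bound or compactness argument.
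The proof covers a range of step sizes and unbounded Pareto fronts at no extra cost.
Its main inequality also shows that the assumption on the weights can be dropped when the Pareto set is bounded.
\end{abstract}

\section{Introduction}

In multi-objective optimization, one looks for a point at which no objective can be lowered without raising another.
The values of such points form the \emph{Pareto front}.
Classical methods that combine the gradients of the objectives \citep{fs,mgda} aim for a weaker form of stationarity, and may stop far from the front even on convex problems.

\citet{qr} introduced the UPGrad rule for combining gradients, and proved that the resulting \emph{Jacobian descent} (JD) converges to the front in the smooth convex case.
Two features separate this result from its counterpart for gradient descent.
First, the weights given to the objectives change at every step.
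Second, individual objectives can increase: for $f(x)=\big(x^2,(x-1)^2\big)$, a step from $x=0$ raises the first one.
The usual device of fixing a point that dominates every iterate is therefore unavailable.

We use a point that dominates only one iterate.
Once the objective values have nearly settled, freeze an iterate $x_T$ and take a Pareto optimal $z_T$ at least as good.
If $z_T$ were substantially better than $x_T$, every late step would reduce the squared distance to $z_T$ by a fixed amount.
This cannot go on forever, so $f(x_T)$ is close to the front.

\paragraph{Contributions.}
(1) We give a short proof of Theorem~1 of \citet{qr}, using only three textbook facts.
(2) The same proof allows any step size below twice the original one, and a front that is closed but not compact.
(3) We remove the assumption on the weights when the Pareto set is bounded, which covers all smooth strongly convex problems.

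\section{Theoretical foundations}

For $u,v\in\R^m$, we write $u\preceq v$ if $u_j\le v_j$ for every $j$.
The standard basis of $\R^m$ is $e_1,\dots,e_m$, and $\one$ is its sum.
Vectors carry the Euclidean norm $\|\cdot\|$, and matrices the Frobenius norm $\|\cdot\|_F$.

Let $f:\R^n\to\R^m$ be differentiable, with Jacobian $\jac f(x)\in\R^{m\times n}$.
We call $f$ \emph{convex}, or \emph{bounded below}, if each coordinate $f_j$ is.
For $\beta>0$, we call it \emph{$\beta$-smooth} if $\|\jac f(x)-\jac f(y)\|_F\le\beta\|x-y\|$ for all $x,y$.
A point $x$ is \emph{Pareto optimal} if $f(y)\preceq f(x)$ implies $f(y)=f(x)$.
These points form the \emph{Pareto set} $X^*$, and $f(X^*)$ is the \emph{Pareto front}.

\subsection{The UPGrad aggregator}

Given $J\in\R^{m\times n}$, let $\pi_J$ be the Euclidean projection onto the cone $\{y\in\R^n:0\preceq Jy\}$.
UPGrad is the mean of the projected rows of $J$:
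\[
\upgrad(J)=\frac1m\sum_{i=1}^m\pi_J(J^\top e_i).
\]
Its \emph{weights} are
\begin{equation}\label{eq:weights}
w=\frac1m\sum_{i=1}^m u_i,
\qquad\text{where}\qquad
u_i\in\operatorname*{argmin}_{v\succeq e_i}\|J^\top v\|^2 .
\end{equation}
Minimizers exist because $\{J^\top v:v\succeq e_i\}$ is a translate of a finitely generated cone, hence closed.
Any choice of minimizers is allowed below.
The following properties, due to \citet{qr}, are all that we need to know about UPGrad.

\begin{proposition}\label{prop:upgrad}
The vector $d=\upgrad(J)$ equals $J^\top w$, and
\begin{equation}\label{eq:properties}
\tfrac1m\one\preceq w,
\qquad
0\preceq Jd,
\qquad
\|d\|^2\le\one^\top Jd .
\end{equation}
\end{proposition}

\noindent
Appendix~\ref{app:upgrad} derives all of them from one first-order inequality.

\subsection{Convergence to the Pareto front}

\begin{theorem}\label{thm:main}
Let $f:\R^n\to\R^m$ be $\beta$-smooth, convex and bounded below.
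Assume that $f(X^*)$ is closed, and that every $x\in\R^n$ admits some $z\in X^*$ with $f(z)\preceq f(x)$.
Fix $x_1\in\R^n$ and $0<\eta<\frac{2}{\beta\sqrt m}$, and iterate
\[
x_{t+1}=x_t-\eta d_t,
\qquad
d_t=\upgrad\big(\jac f(x_t)\big).
\]
Let $w_t$ be the weights \eqref{eq:weights} of $\jac f(x_t)$.
If the sequence $(w_t)$ is bounded, then $f(x_t)\to f(x^*)$ for some $x^*\in X^*$.
\end{theorem}

\begin{proof}[Outline]
The sum of the objectives decreases by a multiple of $\|d_t\|^2$ at each step, and no objective increases by more than a multiple of $\|d_t\|^2$.
Hence $d_t\to0$ and $f(x_t)$ has a limit $f^*$.
Comparing the trajectory with a Pareto optimal $z_T$ such that $f(z_T)\preceq f(x_T)$ gives
\[
\|f(x_T)-f(z_T)\|\le m\,\Big(\sup_t\|w_t\|\Big)\,\|f(x_T)-f^*\| ,
\]
so $f^*$ is a limit of points of the front.
Appendix~\ref{app:main} contains the complete proof.
\end{proof}

Theorem~1 of \citet{qr} is the case where $\eta=\frac1{\beta\sqrt m}$ and the front is compact.
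They do not assume that $f$ is bounded below, but this follows from their hypotheses, since every value of $f$ lies above a point of the compact front.

\subsection{Dispensing with bounded weights}

Boundedness of $(w_t)$ is a condition on the trajectory, which is hard to check in advance.
It can be exchanged for a condition on $f$ alone.

\begin{corollary}\label{cor:bounded}
Theorem~\ref{thm:main} remains true if $X^*$ is assumed bounded instead of $(w_t)$.
In particular, if $f$ is $\beta$-smooth and every $f_j$ is strongly convex, then $f(x_t)$ converges to a point of the Pareto front for every $x_1$ and every $0<\eta<\frac2{\beta\sqrt m}$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:supplementary}.
\end{proof}

\section{Existing analyses}

The only earlier proof of the convergence theorem that we know of is the original one \citep{qr}.
Besides standard inequalities, it goes through four dedicated lemmas.
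We keep its division into two stages, convergence of the values and then optimality of the limit.
We also keep the properties \eqref{eq:properties} and the use of convexity to bound $d_t^\top(x_t-y)$ from below.
Table~\ref{tab:comparison} lists what changes.
The main difference is the comparison point.
In the original proof it is constructed from the limit $f^*$ by compactness, whereas here the hypothesis supplies it directly.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Step & \citet{qr} & This paper\\
\midrule
Properties of UPGrad & two KKT systems & one first-order inequality\\
Convergence of $f(x_t)$ & an open ball of monotone scalarizations & summable increases\\
Comparison point & subsequence limit on the front & a point dominating one iterate\\
Optimality of the limit & summed regret bound, Ces\`aro limit & one-step distance identity\\
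\bottomrule
\end{tabular}
\end{table}

\citet{hhy} analyze many aggregators through an alignment condition, of which the last inequality in \eqref{eq:properties} is an instance.
They observe that it holds for dual cone projections and their averages, and deduce rates of convergence to Pareto stationarity.
Their theorem for convex problems assumes that all objectives decrease monotonically, and bounds a scalarization whose weights may have zero entries.
It thus does not yield Theorem~\ref{thm:main}.

Tracking the squared distance to a fixed point is classical in the study of subgradient methods \citep{polyak} and of quasi-Fej\'er convergence \citep{bgis}.
The convergence of sequences with summable increases is equally standard \citep{polyak}.
In vector optimization, \citet{gi} use the quasi-Fej\'er technique to obtain weak Pareto optimality for a monotone method.
We claim no novelty for these tools.

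\section{Conclusion}

Convergence of JD with UPGrad follows from the descent lemma and from comparing the trajectory with a Pareto optimal point that dominates one iterate.
The argument sees the aggregator only through Proposition~\ref{prop:upgrad}, so it applies to any aggregator with the same properties.

\paragraph{Limitations and future directions.}
Like the original theorem, our results concern the values $f(x_t)$, and do not assert that the iterates converge.
The averaged $O(1/T)$ estimate that \citet{qr} record separately from their theorem is not rederived here.
We do not know whether the assumption on the weights can be dropped when the front is compact but the Pareto set is unbounded.

\appendix
\section{Proofs}

\subsection{Textbook facts}

Let $\varphi$ be a differentiable real function on a Euclidean space.
\begin{itemize}
\item[(a)] If $\varphi$ is convex, then $\nabla\varphi(x)^\top(x-y)\ge\varphi(x)-\varphi(y)$ for all $x,y$ \citep[\S3.1.3]{bv}.
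\item[(b)] If $\varphi$ is convex, a point $u$ of a convex set $C$ minimizes $\varphi$ over $C$ if and only if $\nabla\varphi(u)^\top(v-u)\ge0$ for all $v\in C$ \citep[\S4.2.3]{bv}.
\item[(c)] If $\nabla\varphi$ is $L$-Lipschitz, then $\varphi(x+h)\le\varphi(x)+\nabla\varphi(x)^\top h+\frac L2\|h\|^2$ for all $x,h$ \citep[Lemma~1.2.3]{nesterov}.
\end{itemize}

\subsection{Proposition~\ref{prop:upgrad}}\label{app:upgrad}

\begin{proof}
Let $p_i=J^\top u_i$.
Applied to \eqref{eq:weights}, fact (b) reads
\begin{equation}\label{eq:first-order}
(v-u_i)^\top Jp_i\ge0
\qquad\text{for all }v\succeq e_i .
\end{equation}
Taking $v=u_i+e_j$ for each $j$ gives $0\preceq Jp_i$.
Taking $v=\one$ gives $\|p_i\|^2\le\one^\top Jp_i$.
Taking $v=e_i$ shows that, whenever $0\preceq Jy$,
\[
(p_i-J^\top e_i)^\top(y-p_i)=(u_i-e_i)^\top Jy+(e_i-u_i)^\top Jp_i\ge0 .
\]
By (b), this means that $p_i=\pi_J(J^\top e_i)$, so $d=\frac1m\sum_ip_i=J^\top w$.
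To obtain \eqref{eq:properties}, average the inequalities $e_i\preceq u_i$, $0\preceq Jp_i$ and $\|p_i\|^2\le\one^\top Jp_i$ over $i$, using the convexity of $\|\cdot\|^2$ for the last one.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{The values converge.}
Let $s=\one^\top f$.
By $\beta$-smoothness, each $\nabla f_j$ is $\beta$-Lipschitz and $\nabla s=(\jac f)^\top\one$ is $\beta\sqrt m$-Lipschitz.
By \eqref{eq:properties}, $\nabla s(x_t)^\top d_t\ge\|d_t\|^2$ and $\nabla f_j(x_t)^\top d_t\ge0$.
Fact (c) therefore gives
\[
s(x_{t+1})\le s(x_t)-\eta\Big(1-\tfrac{\eta\beta\sqrt m}{2}\Big)\|d_t\|^2,
\qquad
f_j(x_{t+1})\le f_j(x_t)+\tfrac{\beta\eta^2}{2}\|d_t\|^2 .
\]
Since $s$ is bounded below and $\eta\beta\sqrt m<2$, the first inequality gives $\sum_t\|d_t\|^2<\infty$.
By the second, $f_j(x_t)+\frac{\beta\eta^2}{2}\sum_{r\ge t}\|d_r\|^2$ is non-increasing in $t$, and it is bounded below.
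Hence $f(x_t)$ converges to some $f^*\in\R^m$.

\medskip\noindent
\emph{The limit is on the front.}
For every $y\in\R^n$,
\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}\,d_t^\top(x_t-y)\le0 .
\end{equation}
Otherwise, as $d_t\to0$, the increments
\[
\|x_{t+1}-y\|^2-\|x_t-y\|^2=-2\eta\,d_t^\top(x_t-y)+\eta^2\|d_t\|^2
\]
would eventually stay below a negative constant, and $\|x_t-y\|^2$ would become negative.

For each $T$, choose $z_T\in X^*$ with $f(z_T)\preceq f(x_T)$.
For all $t$ and $T$,
\begin{align}
d_t^\top(x_t-z_T)
&=w_t^\top\jac f(x_t)(x_t-z_T)
&&\text{(Proposition~\ref{prop:upgrad})}\notag\\
&\ge w_t^\top\big(f(x_t)-f(z_T)\big)
&&\text{(fact (a), $0\preceq w_t$)}\notag\\
&=w_t^\top\big(f(x_T)-f(z_T)\big)+w_t^\top\big(f(x_t)-f(x_T)\big)\notag\\
&\ge\tfrac1m\|f(x_T)-f(z_T)\|-\|w_t\|\,\|f(x_t)-f(x_T)\| .
\label{eq:key}
\end{align}
The last line uses $\frac1m\one\preceq w_t$ and $0\preceq f(x_T)-f(z_T)$ for the first term, and the Cauchy--Schwarz inequality for the second.

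Let $W=\sup_t\|w_t\|<\infty$.
Fixing $T$ and letting $t\to\infty$ in \eqref{eq:key}, we get from \eqref{eq:liminf} that
\[
\|f(x_T)-f(z_T)\|\le mW\,\|f^*-f(x_T)\| .
\]
The right side vanishes as $T\to\infty$, so $f(z_T)\to f^*$.
Since the front is closed, it contains $f^*$.
\end{proof}

\subsection{Supplementary result: Corollary~\ref{cor:bounded}}\label{app:supplementary}

This subsection is not needed for Theorem~\ref{thm:main}.

\begin{proof}
The preceding proof uses the bound on the weights only after \eqref{eq:key}.
Suppose instead that $\|z\|\le R$ for all $z\in X^*$.
With $T=t$, the term of \eqref{eq:key} containing $w_t$ disappears, leaving
\[
\tfrac1m\|f(x_t)-f(z_t)\|\le d_t^\top(x_t-z_t)\le d_t^\top x_t+R\|d_t\| .
\]
By $d_t\to0$ and \eqref{eq:liminf} with $y=0$, the right side has limit inferior at most $0$.
Thus $f(z_t)\to f^*$ along a subsequence, and the closed front again contains $f^*$.

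Now suppose that every $f_j$ is strongly convex, hence bounded below with compact sublevel sets.
We check the remaining hypotheses.
For any $x$, a minimizer of $\one^\top f$ over the compact set $\{y:f(y)\preceq f(x)\}$ is Pareto optimal.
Every $z\in X^*$ satisfies $f_j(z)\le f_j(0)$ for some $j$, so $X^*$ is bounded.
If $x\notin X^*$, there is $y\ne x$ with $f(y)\preceq f(x)$.
Their midpoint is strictly better than $x$ in every objective, and so is strictly better than every point near $x$.
Therefore $X^*$ is closed, and both $X^*$ and $f(X^*)$ are compact.
\end{proof}

\end{document}
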